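# A Sharp Threshold for Rank-Independent Lipschitz Continuity in Lyapunov Complementarity Problems

Claude

*Autonomous unpublished manuscript*

We study the solution mapping of the symmetric cone linear complementarity problem of a Lyapunov transformation $L_a$ in the spectral $p$-norms, $1\le p\le\infty$. Fix $\kappa>1$, and let $a$ range over the elements with eigenvalues in $[1,\kappa]$ of all Euclidean Jordan algebras. We show that the solution mappings have a common Lipschitz constant if and only if
$$\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^2<\sin\frac{\pi}{p}.$$
For each $\kappa$ and $p$, we find the exact order of the worst constant as a function of the rank. When the reverse inequality holds strictly, the mappings have no common modulus of continuity on the unit ball. Consequently, for every $\kappa>1$, some Hilbert space operator $A$ with $I\preceq A\preceq\kappa I$ has a Lyapunov complementarity problem with two bounded solutions.

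## 1. Introduction

Consider a Euclidean Jordan algebra $\mathbb V$ with identity $e$, symmetric cone $\mathcal K$, and the trace inner product. Each $a\in\mathbb V$ defines the Lyapunov transformation $L_a(x)=a\circ x$. For $q\in\mathbb V$, the problem $\mathrm{SCLCP}(L_a,\mathcal K,q)$ asks for $x$ such that
$$x\in\mathcal K,\qquad L_a(x)+q\in\mathcal K,\qquad \langle x,L_a(x)+q\rangle=0. \tag{1.1}$$

For symmetric matrices, uniqueness in such problems was studied by Gowda and Song [1], and Lipschitz continuity by Balaji et al. [2]. For general $\mathbb V$, Miao and Chen [3, Theorem 4.1] proved that $a\succ0$ is equivalent to strong monotonicity, to the GUS-property, to the ultra $P$-property, and to solvability for all $q$ with a Lipschitz solution mapping. We denote this mapping by $\phi_a$. When $a\succeq e$, their monotonicity argument gives
$$\|\phi_a(q_1)-\phi_a(q_2)\|_2\le\|q_1-q_2\|_2. \tag{1.2}$$
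The qualitative theory has since been extended to $C^2$-cone reducible sets, for which Ma and Sun [4] identified the Aubin property with strong regularity.

Estimate (1.2) involves neither the rank of $\mathbb V$ nor the largest eigenvalue of $a$. On $\mathbb R^n$ it holds in every $\ell_p$-norm. It is therefore natural to replace the Euclidean norm by $\|x\|_p$, the $\ell_p$-norm of the eigenvalues of $x$.

For $a=e$ we have $\phi_e(q)=(|q|-q)/2$, and this case is classical for matrices. Kato [5] showed that the absolute value has no dimension-free Lipschitz constant for $p=\infty$, although it has a dimension-free modulus of continuity on bounded sets. Davies [6] proved dimension-free Lipschitz continuity for $1<p<\infty$. Later work covers all Lipschitz functions of $q$ [7] and the weak-type endpoint [8], and Long [9] obtained sharp constants in the underlying inequalities for triangular matrices. For general $a$, however, $\phi_a(q)$ is not given by functional calculus. This raises the following question: *for which $p$ does (1.2) survive with a constant independent of the rank?*

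The answer depends on the condition number of $a$. For $\kappa>1$, let $\Lambda_p(\kappa,r)$ be the supremum of the $p$-norm Lipschitz constants of $\phi_a$ over all algebras of rank at most $r$ and all $e\preceq a\preceq\kappa e$. Define $\gamma\in(0,\pi/2)$ and $\delta$ by
$$\sin\gamma=\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^2,\qquad \delta=\frac\gamma\pi-\min\Big\{\frac1p,\,1-\frac1p\Big\}. \tag{1.3}$$
Then $\delta$ has the sign of $\sin\gamma-\sin(\pi/p)$. We prove the following.

(i) If $\delta<0$, then $\Lambda_p(\kappa,r)$ has an explicit bound independent of $r$ (Theorem 3.1).

(ii) The order of $\Lambda_p(\kappa,r)$ is $\log r$ if $\delta=0$, and $r^\delta$ if $\delta>0$ (Theorem 3.4).

(iii) If $\delta>0$, the mappings $\phi_a$ with $e\preceq a\preceq \kappa e$ have no common modulus of continuity on the unit ball (Theorem 4.3).

Thus Kato's continuity estimate has no analogue for any $\kappa>1$. It follows that the implication from $a\succ0$ to the GUS-property fails for bounded operators on Hilbert space (Corollary 4.4). To our knowledge, these questions have not been considered before for Lyapunov transformations.

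The interval of good exponents resembles the one found by Meyers [10] for elliptic equations. Our upper bounds use Heinävaara's measure [11], as in [9], and Pichorides' inequality [12]. The closest precedent we know for (iii) is Magajna's result [13] that maps $X\mapsto\sum_jA_jXA_j$ with positive operators $A_j$ can have spectrum outside $[0,\infty)$.

We end with some notation. The conjugate exponent of $p$ is $p'$. The positive and negative parts of $x$ are $x^\pm\in\mathcal K$, and $s_1(X)\ge s_2(X)\ge\cdots$ are the singular values of a matrix $X$. Positive constants $c,C$ may depend on $\kappa$ and $p$, but not on the rank. The symbol $\asymp$ means equality up to such constants.

## 2. Preliminaries

We use standard facts on Euclidean Jordan algebras from [14]. Every $\mathbb V$ is a product of simple algebras, and a simple algebra of rank at least four consists of real, complex, or quaternion Hermitian matrices. For $w\succ0$, the quadratic representation $P_w=2L_w^2-L_{w^2}$ is a positive definite automorphism of $\mathcal K$. For matrices,
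$$L_A(X)=\tfrac12(AX+XA),\qquad P_W(X)=WXW.$$
The function $\|\cdot\|_p$ is a norm with dual norm $\|\cdot\|_{p'}$; see [15].

Given $w\succ0$ and $u\in\mathbb V$, put $z=P_{w^{1/2}}u$ and
$$u_1=P_{w^{-1/2}}z^+,\quad u_2=P_{w^{-1/2}}z^-,\quad v_1=P_{w^{1/2}}z^-,\quad v_2=P_{w^{1/2}}z^+. \tag{2.1}$$
These elements lie in $\mathcal K$ and satisfy $\langle u_i,v_i\rangle=0$, $u_1-u_2=u$, and $v_1-v_2=-P_wu$.

The next lemma is in the spirit of the perturbation bounds of Chen and Xiang [16] for $P$-matrices.

**Lemma 2.1.** *For $a\succeq e$, the best $p$-norm Lipschitz constant of $\phi_a$ is*
$$\sup_{w\succ0}\|(L_a+P_w)^{-1}\|_{p\to p}.$$
*It is the same for $p$ and $p'$.*

*Proof.* In (2.1), $u_i=\phi_a(q_i)$ with $q_i=v_i-L_au_i$, and $q_2-q_1=(L_a+P_w)u$. Hence the Lipschitz constant is at least the supremum.

Conversely, for $t>0$ let $x_t(q)\succ0$ minimize $\frac12\langle x,L_ax\rangle+\langle q,x\rangle-t\log\det x$. Then $L_ax_t+q=tx_t^{-1}$. The derivative of $x_t$ with respect to $q$ is $-(L_a+P_w)^{-1}$, where $w=\sqrt t\,x_t^{-1}$. So the supremum is a Lipschitz constant for $x_t$. With $x=\phi_a(q)$ and $y=L_ax+q$,
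$$\|x_t-x\|_2^2\le\langle x_t-x,\,tx_t^{-1}-y\rangle\le t\operatorname{rank}\mathbb V,$$
and we may let $t\to0$. The last assertion holds because $L_a+P_w$ is self-adjoint. □

**Theorem 2.2** (Heinävaara [11]). *For Hermitian matrices $X,Y$ of the same order, there is a positive measure $\mu$ on $\mathbb R^2\setminus\{0\}$ with the following property. Suppose $f$ is measurable, $f(0)=0$, and $f(t)/t$ is locally integrable. Put $\tilde f(t)=\int_0^1f(vt)\frac{1-v}{v}\,dv$. Then, for all real $\xi,\eta$,*
$$\int f(\xi x+\eta y)\,d\mu(x,y)=\operatorname{tr}\tilde f(\xi X+\eta Y).$$

In particular, $\int|x|^p\,d\mu=\|X\|_p^p/(p(p+1))$, and likewise for $Y$. Also, $\mu$ vanishes on every line that misses the origin.

Part (a) of the next lemma is a form of Matsaev's inequality with its sharp constant, for which see Long [9]. We include its proof because the endpoint estimate (b) needs the same steps. Write $\tau_p=\cot(\pi/2p)$.

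**Lemma 2.3.** *Let $U,V$ be Hermitian matrices such that $UV$ has spectrum in $[0,\infty)$, and put $B_\pm=U\pm V$.*

(a) *For $1<p\le2$, $\ \tau_p\|B_-\|_p\le\|B_+\|_p$.*

(b) *For $1<p<2$,*
$$\max_j\, j\,s_j(B_-)^p\le C\sum_j\big|s_j(B_+)^p-\tau_p^p\,s_j(B_-)^p\big|.$$

*Proof.* By continuity, we may assume $p<2$. Write
$$Z=2\begin{bmatrix}0&U\\V&0\end{bmatrix}=X+iY$$
with $X,Y$ Hermitian. The singular values of $X$ and $Y$ are those of $B_+$ and $B_-$, repeated twice, and $Z^2$ has nonnegative spectrum. Take $\mu$ from Theorem 2.2, and write $z=x+iy$.

*Step 1.* Let $d\sigma=dt/(\pi(1+t^2))$, and let $f(t)=\log|1-t^2/s^2|$ with $s>0$. The Poisson formula gives
$$\int\log|t-\zeta|\,d\sigma=\log\big|\operatorname{Re}\zeta+i(1+|\operatorname{Im}\zeta|)\big|.$$
Hence $\int f(y+tx)\,d\sigma=\log|1+z^2/s^2|$, and $\int\log|\Psi|\,d\sigma\ge\log|\Psi(-i)|$ for every polynomial $\Psi$. Therefore
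$$\begin{aligned}\int\log\Big|1+\frac{z^2}{s^2}\Big|\,d\mu&=\int_0^1\frac{1-v}{v}\int\log\Big|\det\Big(I-\frac{v^2}{s^2}(Y+tX)^2\Big)\Big|\,d\sigma\,dv\\&\ge\int_0^1\frac{1-v}{v}\log\det\Big(I+\frac{v^2}{s^2}Z^2\Big)\,dv\ \ge\ 0.\end{aligned}$$
Fubini's theorem applies because $\widetilde{|f|}(t)=O(\log^2(2+|t|))$.

Now let $G$ be holomorphic for $\operatorname{Re}z>0$, continuously differentiable up to the boundary, and real on the positive axis. Assume that $G(0)=0$, $|G'(z)|\le C|z|^{p-1}$, and $\operatorname{Re}G'\ge0$. Since $p-1<1$, the Poisson formula yields
$$G'(z)=\frac1\pi\int_0^\infty\frac{2z}{z^2+s^2}\operatorname{Re}G'(is)\,ds.$$
Integrating, and using continuity and symmetry, we get
$$\operatorname{Re}G(|x|+iy)=\frac1\pi\int_0^\infty\log|1+z^2/s^2|\,\operatorname{Re}G'(is)\,ds.$$
The integral of the absolute value is at most $C|z|^p$, which is $\mu$-integrable. Thus
$$\int\operatorname{Re}G(|x|+iy)\,d\mu\ge0. \tag{2.2}$$

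*Step 2.* Put $\theta_0=\pi/2p$ and $m=\sin\theta_0/\cos^{p-1}\theta_0$. For $R>0$, $0\le\theta\le\pi/2$, and a function $g$, define
$$\Delta_g(R,\theta)=m\big[g(R\cos^p\theta)-g(R\tau_p^p\sin^p\theta)\big]-\operatorname{Re}g(Re^{ip\theta}).$$
The function $\nu(\theta)=\sin((p-1)\theta)/\sin^{p-1}\theta$ has derivative $(p-1)\sin((2-p)\theta)/\sin^p\theta>0$, and
$$\frac{d}{d\theta}\,\frac{\Delta_{\rm id}(1,\theta)}{\cos^p\theta}=\frac{p\sin^{p-1}\theta}{\cos^{p+1}\theta}\big(\nu(\theta)-\nu(\theta_0)\big).$$
Moreover, $\Delta_{\rm id}(1,\theta_0)=0$ and $\Delta_{\rm id}(1,\pi/2)=\nu(\pi/2)-\nu(\theta_0)>0$. This gives Pichorides' inequality with a remainder:
$$\Delta_{\rm id}(R,\theta)\ge cR(\theta-\theta_0)^2. \tag{2.3}$$
Set $R=|z|^p$ and $\theta=\arg(|x|+i|y|)$, integrate against $\mu$, and use (2.2) with $G(z)=z^p$. We obtain $\int(|x|^p-\tau_p^p|y|^p)\,d\mu\ge0$, which proves (a).

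*Step 3.* Let $\psi(t)=t^2/(1+t)$ and $\psi_1(t)=\psi(t)-t$. Both $\Delta_\psi$ and $\Delta_{\psi_1}$ equal $R^2/(1+R^2)$ at $\theta=\theta_0$. On the sector $|\arg t|\le p\pi/2$, we have $|\psi'(t)|\le C\min\{|t|,1\}$, and $\psi_1(t)$ and $t\psi_1'(t)$ are bounded. Using the first bound for $R\le1$, and $\Delta_\psi\ge\Delta_{\psi_1}$ for $R\ge1$, we find
$$\Delta_\psi\ge\min\{R^2,1\}\big(\tfrac12-C|\theta-\theta_0|\big).$$
By (2.3), for small fixed $\varepsilon>0$ the function $h(t)=t+\varepsilon\psi(t)$ satisfies $\Delta_h\ge\frac\varepsilon4\min\{R^2,1\}$. For small $\varepsilon$, (2.2) also applies to $G(z)=h(z^p)$. Hence
$$\frac\varepsilon4\,\mu\{|y|\ge1\}\le m\int\big[h(|x|^p)-h(\tau_p^p|y|^p)\big]\,d\mu.$$
By Theorem 2.2, the left side is at least $c\,\#\{j:s_j(B_-)\ge2\}$. Since $h$ is Lipschitz on $[0,\infty)$, the same theorem bounds the right side by a constant times the sum in (b). Scaling $U,V$ by $2/s_j(B_-)$ proves (b). □

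## 3. Main Results

We first give the sufficient condition, and then show that it is necessary. Put
$$k=\frac{1+\kappa}{2\sqrt\kappa},\qquad \tau=\frac{\sqrt k-1}{\sqrt k+1},\qquad \beta=1-\frac\gamma\pi,\qquad p_0=\frac1\beta\in(1,2).$$
Then $\sin\gamma=(k-1)/(k+1)$ and $\tau=\tan(\gamma/2)=\tau_{p_0}$. For $p\le2$ we have $\delta=1/p-\beta$.

For a Hermitian involution $J$, let $E(X)=JXJ$ and
$$M=(I-\tau E)(I+\tau E)^{-1}. \tag{3.1}$$
This transformation multiplies matrices commuting with $J$ by $k^{-1/2}$, and matrices anticommuting with $J$ by $k^{1/2}$. If $A$ equals $\kappa$ and $1$ on the two eigenspaces of $J$, then
$$L_A=\sqrt k\,\Gamma M\Gamma,\qquad \Gamma=P_{A^{1/4}}. \tag{3.2}$$

**Theorem 3.1.** *Let $\kappa>1$ and $\sin\gamma<\sin(\pi/p)$. Put $t=\tau_{\min\{p,p'\}}$. Then $t>\tau$ and, for all $r$,*
$$\Lambda_p(\kappa,r)\le\max\Big\{\sqrt3,\ \frac{(1-\tau)(1+t)}{2(t-\tau)}\Big\}.$$

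*Proof.* By Lemma 2.1, we may assume $p_0<p\le2$, and we must bound $(L_a+P_w)^{-1}$. It acts separately on the simple factors. On factors of rank at most three, the Euclidean bound gives the constant $\sqrt3$. Every other factor embeds in the complex Hermitian matrices of order at most $2r$, with all eigenvalues repeated equally often. So consider complex Hermitian matrices with
$$L_A(X)+WXW=Q,\qquad I\preceq A\preceq\kappa I,\qquad W\succ0.$$

We first dilate $A$. With $T=(A-I)/(\kappa-1)$, the matrix
$$\Pi=\begin{bmatrix}T&(T-T^2)^{1/2}\\(T-T^2)^{1/2}&I-T\end{bmatrix}$$
is an orthogonal projection. Put $J=2\Pi-I$ and $\hat A=I+(\kappa-1)\Pi$, so that $\hat A$ has upper left block $A$. Let $\hat X=X\oplus0$, $\hat Q=Q\oplus0$, and $\hat V=\hat Q-L_{\hat A}\hat X$. Then
$$\hat X\hat V=\begin{bmatrix}(XW)^2&*\\0&0\end{bmatrix}$$
has nonnegative spectrum.

Take $\Gamma=P_{\hat A^{1/4}}$, $U=\sqrt k\,\Gamma\hat X$, $V=\Gamma^{-1}\hat V$, and $B_\pm=U\pm V$. The product $UV$ is similar to $\sqrt k\,\hat X\hat V$, so Lemma 2.3 applies. By (3.2), $MU+V=\Gamma^{-1}\hat Q$. We apply $I+\tau E$ and note that $\Gamma^{-1}$ is a contraction. For every $p\in[1,\infty]$, this gives
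$$\|B_+-\tau JB_-J\|_p\le(1+\tau)\|Q\|_p,\qquad \|X\|_p\le\frac{\|B_+\|_p+\|B_-\|_p}{2\sqrt k}. \tag{3.3}$$
For $p_0<p\le2$, Lemma 2.3(a) yields
$$\tau_p\|B_-\|_p\le\|B_+\|_p\le\tau\|B_-\|_p+(1+\tau)\|Q\|_p.$$
Hence
$$\|B_+\|_p+\|B_-\|_p\le\frac{(1+\tau)(1+\tau_p)}{\tau_p-\tau}\|Q\|_p. \tag{3.4}$$
Since $\sqrt k=(1+\tau)/(1-\tau)$, the result follows. □

For the lower bounds, we will move all eigenvalues of a product $UV$ to the positive axis by a rank-one change of $V$. The following lemma controls the size of that change.

**Lemma 3.2.** *Let $0<\eta<\pi/2$, and let $\Phi$ be holomorphic and injective on the sector $|\arg\omega|<\pi/2+\eta$. For $1\le j\le2n$, put $t_j=\cot\frac{(2j-1)\pi}{4n}$ and $\lambda_j=\Phi(it_j)$. Then, with $C$ depending only on $\eta$,*
$$\frac{|\lambda_j-\Phi(1)|^{2n}}{\prod_{l\ne j}|\lambda_j-\lambda_l|}\le\frac Cn\,(1+t_j^2)\,|\Phi'(it_j)|.$$

*Proof.* The function $f(z)=\Phi(\frac{1+z}{1-z})$ is injective on the union $\Omega$ of the discs $|z\pm i\tan\eta|<\sec\eta$. For $|z|\le1$, the distance $d(z)$ to $\partial\Omega$ is at least $c|1-z^2|$. We have $\lambda_l=f(z_l)$, where $z_l=e^{i(2l-1)\pi/2n}$ are the roots of $z^{2n}+1$.

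Fix $j$, and let $g(z)=(f(z)-f(z_j))/(z-z_j)$. This function has no zeros in $\Omega$. For fixed $z$, the function
$$\zeta\longmapsto\frac{f'(z)}{f(z)-f(\zeta)}-\frac1{z-\zeta}$$
is holomorphic on $\Omega$. If $d<d(z)$, Koebe's one-quarter theorem bounds it by $5/d$ for $|\zeta-z|\ge d$. The maximum principle gives the same bound for the remaining $\zeta$. Thus $|g'/g|\le5/d(z)$, and Cauchy's estimate gives $|(g'/g)'|\le20/d(z)^2$.

Consequently, $u(\theta)=\log|g(e^{i\theta})|$ satisfies $|u'|\le C/|\sin\theta|$ and $|u''|\le C/\sin^2\theta$. Its mean is $\log|g(0)|$, because $g'/g$ is integrable over the unit disc.

Divide the circle into $2n$ equal arcs centered at the points $z_l$. On the four arcs adjoining $\pm1$, the bound on $u'$ shows that the mean of $u$ differs from its midpoint value by at most $C$. On an arc separated from $\{\pm1\}$ by $l\ge1$ arcs, the difference is at most $C/l^2$. Summation gives $\prod_l|g(z_l)|\ge c|g(0)|^{2n}$. Since $\prod_{l\ne j}|z_j-z_l|=2n$,
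$$\prod_{l\ne j}|\lambda_j-\lambda_l|\ge\frac{cn\,|g(0)|^{2n}}{|f'(z_j)|}.$$
Finally, $|g(0)|=|\lambda_j-\Phi(1)|$ and $|f'(z_j)|=\frac12(1+t_j^2)|\Phi'(it_j)|$. □

**Lemma 3.3.** *Let $n\ge2$ and $1\le p\le p_0$. Define $M$ on the real symmetric matrices of order $2n$ by (3.1), with $J=\bigoplus_{j=1}^n\operatorname{diag}(1,-1)$. Then there is $W\succ0$ such that*
$$\|(M+P_W)^{-1}\|_{p\to p}\ge\begin{cases}c\,n^{1/p-\beta},&p<p_0,\\ c\log n,&p=p_0.\end{cases}$$

*Proof.* Let $\Phi(\omega)=\omega^{2\beta}\ell(\omega)^2$, where
$$\ell=1\quad(p<p_0),\qquad \ell(\omega)=\ell_0+\log(1+n/\omega)\quad(p=p_0).$$
Choose $\eta\in(0,\pi/2)$ with $2\beta(\pi/2+\eta)<\pi$. On the corresponding sector, $|1+n/\omega|\ge\cos\eta\,\max\{1,n/|\omega|\}$. So a large constant $\ell_0$, independent of $n$, makes $\arg\ell$ and $\omega\ell'/\ell$ uniformly small.

The function $s\mapsto2\beta s+2\log\ell(e^s)$ then has a derivative with positive real part on the strip $|\operatorname{Im}s|<\pi/2+\eta$, so it is injective there. Its imaginary part lies in $(-\pi,\pi)$. Hence $\Phi$ is injective on the sector. Also $\Phi(1)>0$ and $|\omega\Phi'/\Phi|\le C$.

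We use the notation of Lemma 3.2, in which now $\lambda_{2n+1-j}=\bar\lambda_j$. For $j\le n$, put $\ell_j=\ell(it_j)$ and $\rho_j=|\lambda_j|^{1/2}=t_j^\beta|\ell_j|$. Note that $t_j\asymp(n+1-j)/j$.

Identify $\mathbb R^2$ with $\mathbb C$, and let $[\xi]$ be the symmetric matrix of $\zeta\mapsto\xi\bar\zeta$. Its eigenvalues are $\pm|\xi|$. For $\xi=(\sqrt k+i)/\sqrt{k+1}$, direct calculation gives $M[\xi]=[e^{i\gamma}\xi]$ on each block. Define
$$U=\bigoplus_{j=1}^n[\rho_j\xi],\qquad V_0=\bigoplus_{j=1}^n[\xi\bar\lambda_j/\rho_j].$$
The $j$th block of $UV_0$ is multiplication by $\lambda_j$. Since $e^{-i\pi\beta}=-e^{i\gamma}$, the $j$th block of $MU+V_0$ has spectral norm
$$2t_j^\beta|\operatorname{Im}\ell_j|\le\pi t_j^\beta. \tag{3.5}$$
This block vanishes when $p<p_0$.

Let $\chi$ be the characteristic polynomial of $UV_0$. Choose a monic polynomial $\Psi$ of degree $2n$ with distinct positive roots so close to $\Phi(1)$ that $|\Psi(\lambda_j)|\le2|\lambda_j-\Phi(1)|^{2n}$ for all $j$. Put $R_j=\Psi(\lambda_j)/\chi'(\lambda_j)$. Choose $b\in\mathbb C^n=\mathbb R^{2n}$ with $\rho_j\xi\bar b_j^{\,2}=-2R_j$, and set $V=V_0+bb^T$. For real $\lambda$,
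$$\frac{\det(\lambda I-UV)}{\chi(\lambda)}=1-\sum_{j=1}^n\operatorname{Re}\frac{\rho_j\xi\bar b_j^{\,2}}{\lambda-\lambda_j}=\frac{\Psi(\lambda)}{\chi(\lambda)}.$$
Thus $VU=SD S^{-1}$ with $S$ real and $D$ diagonal with distinct positive entries. Since $UVU$ is symmetric, $D_1=S^TUS$ commutes with $D$ and is diagonal. Then $V=SDD_1^{-1}S^T=WUW$, where $W=SD^{1/2}|D_1|^{-1}S^T\succ0$. Therefore
$$(M+P_W)U=(MU+V_0)+bb^T.$$

By Lemma 3.2, and after splitting the sum at $j=n/2$,
$$\|bb^T\|_p=2\sum_{j\le n}\frac{|R_j|}{\rho_j}\le\frac Cn\sum_{j\le n}\rho_j\Big(t_j+\frac1{t_j}\Big)\le Cn^\beta\sum_{j\ge1}\frac{\log(j+1)}{j^{1+\beta}}+C\log n\le Cn^\beta.$$
If $p<p_0$, then $\|U\|_p\ge cn^{1/p}$, and the claim follows.

If $p=p_0$, then $|\ell_j|\asymp\log(j+1)$ for $j\le n/2$, so $\|U\|_p\ge cn^\beta(\log n)^{1+\beta}$. On the other hand, (3.5) gives $\|(M+P_W)U\|_p\le C(n\log n)^\beta$. □

**Theorem 3.4.** *Fix $\kappa>1$ and $1\le p\le\infty$, and define $\delta$ by (1.3). For $r\ge2$,*
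$$\Lambda_p(\kappa,r)\asymp\begin{cases}1,&\delta<0,\\ \log r,&\delta=0,\\ r^\delta,&\delta>0.\end{cases}$$

*Proof.* We may assume $p\le2$. Taking $a=e$ shows that $\Lambda_p\ge1$, so Theorem 3.1 settles the case $\delta<0$. By (3.2),
$$\sqrt k\,\Gamma(M+P_W)\Gamma=L_A+P_{W'},\qquad W'=k^{1/4}A^{1/4}WA^{1/4}.$$
The other lower bounds therefore follow from Lemmas 2.1 and 3.3 with $n=\lfloor r/2\rfloor$.

For the upper bound at $p=p_0$, take $1/p_1=\beta-c/\log r$, with $c$ so small that $p_1\le2$. Comparison of norms and Theorem 3.1 give
$$\Lambda_{p_0}\le r^{\beta-1/p_1}\Lambda_{p_1}\le C\log r.$$

Let $p<p_0$, and make the reduction in the proof of Theorem 3.1. By Mirsky's singular value inequality [17] and (3.3), the sequence $s_j(B_+)-\tau s_j(B_-)$ has $\ell_p$-norm at most $C\|Q\|_p$. Put $p_1=\min\{2,(p_0-1)p'\}$, so that $p_1>p_0$. Lemma 2.3(b) at the exponent $p_0$, Hölder's inequality, and (3.4) at the exponent $p_1$ give
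$$\max_j\,j\,s_j(B_-)^{p_0}\le C\big(\|B_+\|_{p_1}+\|B_-\|_{p_1}\big)^{p_0-1}\|Q\|_p\le C\|Q\|_p^{p_0}.$$
Thus $s_j(B_-)\le Cj^{-\beta}\|Q\|_p$. There are at most $4r$ singular values, so $\|B_-\|_p\le Cr^\delta\|Q\|_p$. By (3.3), the same bound holds for $B_+$ and $X$. □

*Example 3.5.* For $\kappa=17+12\sqrt2$ we have $\gamma=\pi/6$. A rank-independent Lipschitz constant exists exactly for $6/5<p<6$. The worst constant has order $\log r$ at both endpoints, and order $r^{1/6}$ in the trace and spectral norms.

## 4. A Special Family of Principal Subtransformations

Theorem 3.4 leaves room for a weaker rank-independent estimate, such as Hölder continuity. In this section we rule that out when $\delta>0$. We use complex Hermitian matrices throughout.

The first lemma realizes certain small perturbations of $M^{-1}$, up to a cone automorphism, as principal subtransformations of an inverse Lyapunov transformation. This costs an arbitrarily small increase in the condition number.

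**Lemma 4.1.** *Let $1<\kappa_0<\kappa$. There are $\eta,c,C>0$, depending only on $\kappa_0$ and $\kappa$, with the following property. Let $M$ be given by (3.1) for $\kappa_0$ and any Hermitian involution $J$. Let $H_1,\dots,H_6$ be Hermitian with $\|H_l\|_\infty\le\eta$. Then*
$$M^{-1}(Z)+\sum_{l=1}^6H_lZH_l=G^*L_A^{-1}(GZG^*)G\quad\text{for all }Z. \tag{4.1}$$
*Here $A=\operatorname{diag}(a_1I,\dots,a_8I)$ with $a_i\in[1,\kappa]$, and $G$ is a block column with entries $K_i^{1/2}$. Each $K_i$ is a real linear combination of $I,J,H_1,\dots,H_6$, and $cI\preceq K_i\preceq CI$.*

*Proof.* Choose $1=a_1<\dots<a_8=\kappa$. The positive definite Cauchy matrix $(2/(a_i+a_j))$ is the Gram matrix of a basis $f_1,\dots,f_8$ of $\mathbb R^8$. Put $k_0=(1+\kappa_0)/(2\sqrt{\kappa_0})$. The cosine of the angle between $f_1$ and $f_8$ is $1/k<1/k_0$. Hence the interior of the cone generated by this basis contains vectors $\nu_\pm$ with
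$$|\nu_\pm|^2=k_0^{1/2},\qquad\langle\nu_+,\nu_-\rangle=k_0^{-1/2}.$$
Let $n_1,\dots,n_6$ be orthonormal and orthogonal to $\nu_\pm$. Define $K_i$ by
$$\sum_if_i\otimes K_i=\nu_+\otimes\frac{I+J}2+\nu_-\otimes\frac{I-J}2+\sum_ln_l\otimes H_l.$$
The coordinates of $\nu_\pm$ in the basis are positive, so the bounds on $K_i$ hold for small $\eta$. The right side of (4.1) equals $\sum_{i,j}\langle f_i,f_j\rangle K_iZK_j$, which expands to the left side. □

Next we build a space on which errors can be cancelled between different scales. Let $\mathcal H=\mathcal H_1\oplus\dots\oplus\mathcal H_N$, where the *level* $\mathcal H_i$ has dimension $2^{i+1}$. Put $\chi_i=\max\{0,\min\{i,N+1-i\}\}$ for $i\in\mathbb Z$. Let $D$ be diagonal, with eigenvalues $\pm\chi_i2^{-i/p}$ on $\mathcal H_i$, each of multiplicity $2^i$. If $D_0$ is obtained by replacing every $\chi_i$ by $1$, then
$$\|D_0\|_p\le\frac CN\|D\|_p. \tag{4.2}$$
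We call a family of operators *banded* if it changes level indices by an amount bounded independently of $N$.

**Lemma 4.2.** *Let $1\le p\le\infty$, and let $V,F$ be Hermitian of order $d$ with $\|F\|_p\le\varepsilon\|V\|_p$. There are banded operators $u$ on $\mathbb C^d\otimes\mathcal H$ such that $\|u\|_\infty^2\le4\varepsilon$ and*
$$\|u(V\otimes D)u^*-F\otimes D\|_p=O(\|D\|_p/N)\qquad(N\to\infty).$$

*Proof.* Let $v_j$ and $f_l$ be the nonzero eigenvalues of $V$ and $F$, and use product eigenvectors for $V\otimes D$ and $F\otimes D$. Suppose first that $p<\infty$. Choose integers $m_j,n_l$ with
$$2^{m_j}\le|v_j|^p<2^{m_j+1},\qquad 2^{n_l-1}<\big|f_l/(4\varepsilon)\big|^p\le2^{n_l}.$$
Then $\sum_l2^{n_l}\le\sum_j2^{m_j}$.

Consider an integer $t$ for which all the levels $t+m_j$ lie in $[1,N]$. By counting, the eigenvectors belonging to the $f_l$ at levels $i=t+n_l$ can be matched injectively to eigenvectors belonging to the $v_j$ at levels $i'=t+m_j$, preserving the sign of the eigenvalue. Let $u$ send each matched eigenvector of $V\otimes D$ to its partner, multiplied by
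$$\Big(\frac{|f_l|2^{-i/p}}{|v_j|2^{-i'/p}}\Big)^{1/2}\le(4\varepsilon)^{1/2}.$$
Do this for all such $t$, and let $u$ vanish on the remaining eigenvectors.

The error is diagonal in the eigenbasis of $F\otimes D$. At a matched vector, its modulus is $|f_l|2^{-i/p}|\chi_i-\chi_{i'}|$. At an unmatched vector, its modulus is $|f_l|2^{-i/p}\chi_i$, and $i$ is within a bounded distance of $1$ or $N$. Both quantities are $O(2^{-i/p})$, so (4.2) applies.

If $p=\infty$, choose $m$ with $2^m\ge d$. Match the vectors at level $i$ with vectors at level $i+m$ belonging to a $v_j$ of largest modulus, and argue in the same way. □

**Theorem 4.3.** *Let $\kappa>1$, $1\le p\le\infty$, and $\sin\gamma>\sin(\pi/p)$. There are $c>0$ and sequences of complex Hermitian matrices $A_N,Q_N,Q_N'$, with $I\preceq A_N\preceq\kappa I$, such that*
$$\|Q_N-Q_N'\|_p\to0,\qquad\|\phi_{A_N}(Q_N)-\phi_{A_N}(Q_N')\|_p\ge c.$$
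*The matrices $Q_N,Q_N'$ and the two solutions all have $p$-norm at most one.*

*Proof.* The hypothesis excludes $p=2$, so $\alpha=2^{1/p}$ and $\alpha'=2^{1/p'}$ are different. Choose $\kappa_0\in(1,\kappa)$ that still satisfies the hypothesis, and form $M$ with $\kappa_0$. Take $\eta$ from Lemma 4.1, and put $\varepsilon=\eta^2|\alpha-\alpha'|/16$.

*Step 1: a fixed starting example.* By Lemma 3.3 and duality, the ratio $\|(M+P_W)U\|_p/\|U\|_p$ can be made arbitrarily small. The maps $M^{\pm1}$ are fixed linear combinations of $I$ and $E$, so they are uniformly bounded. Moreover,
$$(M^{-1}+P_{W^{-1}})P_WU=M^{-1}(M+P_W)U.$$
We can therefore fix $J$, $W_0\succ0$, and $V\ne0$ such that
$$F=(M^{-1}+P_{W_0})V\quad\text{satisfies}\quad\|F\|_p<\varepsilon\|V\|_p.$$
After a small perturbation, $V$ is invertible. From now on, constants may depend on these fixed matrices, but not on $N$.

*Step 2: cancellation of $F$.* Apply Lemma 4.2 to $V$ and $-F/(\alpha-\alpha')$. This gives $u$ with $\|u\|_\infty\le\eta/2$.

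Let $S_1,S_2$ map each $\mathcal H_i$ with $i<N$ isometrically onto two orthogonal halves of $\mathcal H_{i+1}$, preserving the sign of $D$. Let both vanish on $\mathcal H_N$. By (4.2), up to errors of $p$-norm $O(\|D\|_p/N)$,
$$\sum_{j=1}^2S_jDS_j^*=\alpha D,\qquad\sum_{j=1}^2S_j^*DS_j=\alpha'D.$$
Let $S_0$ be a level-preserving Hermitian involution with $S_0DS_0=-D$. Put
$$Z=V\otimes D\otimes D,\quad g_1=u\otimes S_1,\quad g_2=u\otimes S_2,\quad g_3=\sqrt{\alpha'}\,u\otimes S_0.$$
In the following sum, the leading terms containing $u^*(V\otimes D)u$ cancel. Up to errors $O(\|Z\|_p/N)$,
$$\sum_{j=1}^3(g_jZg_j^*+g_j^*Zg_j)=(\alpha-\alpha')\,u(V\otimes D)u^*\otimes D=-F\otimes D\otimes D.$$
The left side is $\sum_lH_lZH_l$, where the $H_l$ are the six Hermitian matrices $(g_j+g_j^*)/\sqrt2$ and $(g_j-g_j^*)/(i\sqrt2)$. They are banded and have spectral norm at most $\eta$.

Apply Lemma 4.1 with the involution $J\otimes I\otimes I$. Put $W=W_0\otimes I\otimes I$ and $T=L_A^{-1}(GZG^*)$. Then $\|T\|_p\le C\|Z\|_p$ and
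$$\|G^*TG+WZW\|_p\le\frac CN\|Z\|_p. \tag{4.3}$$

*Step 3: two exact solutions.* Formula (2.1) gives positive semidefinite $Z_i,Y_i$ with
$$\langle Z_i,Y_i\rangle=0,\qquad Z_1-Z_2=Z,\qquad Y_1-Y_2=-WZW.$$
Since $W_0$ is fixed, their $p$-norms are at most $C\|Z\|_p$. Also, $Y=Y_1+Y_2$ equals $Y_0\otimes|D|\otimes|D|$ for a fixed $Y_0\succ0$.

Put $B=G(G^*G)^{-1}$, and let $R=I-BG^*$ be the orthogonal projection onto $\ker G^*$. Define
$$\Theta=RTGY^{-1},\qquad T_0=RTR-\Theta(Y_1-Y_2)\Theta^*,$$
$$X_1=(B+\Theta)Y_1(B+\Theta)^*+T_0^+,\qquad X_2=(B-\Theta)Y_2(B-\Theta)^*+T_0^-.$$
We have $G^*\Theta=0$ and $G^*T_0^\pm=0$. Hence $X_i\succeq0$, $G^*X_iG=Y_i$, and $\langle X_i,GZ_iG^*\rangle=0$. This means that
$$X_i=\phi_A(Q_i),\qquad\text{where } Q_i=GZ_iG^*-L_AX_i.$$
Expanding $T=(BG^*+R)T(GB^*+R)$ gives
$$X_1-X_2=T-B(G^*TG+WZW)B^*.$$
Since $Q_1-Q_2=L_A(T-X_1+X_2)$, (4.3) yields $\|Q_1-Q_2\|_p\le C\|Z\|_p/N$. On the other hand, $G^*(X_1-X_2)G=-WZW$, so $\|X_1-X_2\|_p\ge c\|Z\|_p$.

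*Step 4: boundedness.* Let $\Delta=I\otimes|D|\otimes|D|$. The matrix $|D|$ is scalar on each level, and its values on consecutive levels differ by a factor of at most four. Since the $K_j$ are bounded and banded, $\|\Delta^{1/2}K_j\Delta^{-1/2}\|_\infty\le C$. It follows that
$$\|ZK_jY^{-1/2}\|_{2p}\le C\|\Delta^{1/2}\|_{2p}\le C\|Z\|_p^{1/2}.$$
The $i$th block of $TG$ is $\sum_j\frac{2}{a_i+a_j}K_i^{1/2}ZK_j$. Therefore
$$\|\Theta Y\Theta^*\|_p\le\|TGY^{-1/2}\|_{2p}^2\le C\|Z\|_p.$$
As $0\preceq Y_i\preceq Y$, the matrices $T_0$, $X_i$, and $Q_i$ all have $p$-norm at most $C\|Z\|_p$. Dividing $X_i$ and $Q_i$ by $C\|Z\|_p$ completes the proof. □

**Corollary 4.4.** *For every $\kappa>1$, there are bounded self-adjoint operators $A,Q$ on a separable Hilbert space, with $I\preceq A\preceq\kappa I$, such that the problem*
$$X\succeq0,\qquad Y=\tfrac12(AX+XA)+Q\succeq0,\qquad XY=0$$
*has at least two bounded solutions.*

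*Proof.* Theorem 4.3 applies with $p=\infty$ for every $\kappa>1$. Regard its sequences as elements of the $C^*$-algebra of bounded matrix sequences modulo those tending to zero in norm. There $(Q_N)=(Q_N')$, while the two sequences of solutions remain distinct. Positivity and the equation $XY=0$ pass to the quotient. The $C^*$-algebra generated by these finitely many elements has a faithful unital representation on a separable Hilbert space. □

*Remark 4.5.* For $A=I$, the only solution is $X=Q^-$. So the restriction $\kappa>1$ in Corollary 4.4 cannot be removed.

## 5. Concluding Remarks

For Lyapunov transformations with $e\preceq a\preceq\kappa e$, we have found the exact range of spectral $p$-norms in which the solution mappings have a rank-independent Lipschitz constant, and the order of the worst constant outside that range. The range expands to Davies' interval $(1,\infty)$ as $\kappa\to1$. It shrinks to the Euclidean exponent $p=2$ of [3] as $\kappa\to\infty$. Strictly beyond the threshold there is no common modulus of continuity, and for bounded operators uniqueness itself can fail.

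The negative results concern the worst case over $a$. We have not determined whether a common modulus of continuity exists when $\delta=0$, or the best numerical constant in Theorem 3.1.

## References

[1] M. S. Gowda and Y. Song, "On semidefinite linear complementarity problems," *Mathematical Programming*, vol. 88, pp. 575–587, 2000.

[2] R. Balaji, T. Parthasarathy, D. Sampangi Raman, and V. Vetrivel, "On the Lipschitz continuity of the solution map in semidefinite linear complementarity problems," *Mathematics of Operations Research*, vol. 30, pp. 462–471, 2005.

[3] X.-H. Miao and J.-S. Chen, "Lipschitz continuity of the solution mapping of symmetric cone complementarity problems," *Abstract and Applied Analysis*, vol. 2012, Article ID 130682, 2012.

[4] J. Ma and D. Sun, "The Aubin property for generalized equations over $C^2$-cone reducible sets," arXiv:2509.14194.

[5] T. Kato, "Continuity of the map $S\to|S|$ for linear operators," *Proceedings of the Japan Academy*, vol. 49, pp. 157–160, 1973.

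[6] E. B. Davies, "Lipschitz continuity of functions of operators in the Schatten classes," *Journal of the London Mathematical Society*, vol. 37, pp. 148–157, 1988.

[7] D. Potapov and F. Sukochev, "Operator-Lipschitz functions in Schatten–von Neumann classes," *Acta Mathematica*, vol. 207, pp. 375–389, 2011.

[8] M. Caspers, D. Potapov, F. Sukochev, and D. Zanin, "Weak type estimates for the absolute value mapping," *Journal of Operator Theory*, vol. 73, pp. 361–384, 2015.

[9] Z. Long, "Sharp noncommutative Hilbert and Riesz inequalities: classification and spectral corrections," arXiv:2610.10158.

[10] N. G. Meyers, "An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations," *Annali della Scuola Normale Superiore di Pisa*, vol. 17, pp. 189–206, 1963.

[11] O. Heinävaara, "Tracial joint spectral measures," *Inventiones Mathematicae*, vol. 239, 2025; arXiv:2310.03227, Theorem 1.4.

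[12] S. K. Pichorides, "On the best values of the constants in the theorems of M. Riesz, Zygmund and Kolmogorov," *Studia Mathematica*, vol. 44, pp. 165–179, 1972.

[13] B. Magajna, "Sums of products of positive operators and spectra of Lüders operators," *Proceedings of the American Mathematical Society*, vol. 141, pp. 1349–1360, 2013.

[14] J. Faraut and A. Korányi, *Analysis on Symmetric Cones*, Oxford University Press, New York, NY, USA, 1994.

[15] M. S. Gowda, "A Hölder type inequality and an interpolation theorem in Euclidean Jordan algebras," *Journal of Mathematical Analysis and Applications*, vol. 474, pp. 248–263, 2019.

[16] X. Chen and S. Xiang, "Perturbation bounds of P-matrix linear complementarity problems," *SIAM Journal on Optimization*, vol. 18, pp. 1250–1265, 2007.

[17] R. Bhatia, *Matrix Analysis*, Springer, New York, NY, USA, 1997.
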